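# ALL IMPLICATIONS AMONG THE AXIOMS OF BREGMAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Censor–Lent definition of a Bregman function places seven conditions on a real function that is defined on the closure of an open convex zone in $\mathbb R^n$ and differentiable in the zone. Three of them are known to follow from the others. We determine, for every zone, all implications among the seven. In particular, continuity follows from the remaining conditions exactly when the closed zone is locally polyhedral, and so does the boundary condition whose status was queried by Butnariu, Byrne and Censor. Strict convexity follows from the remaining conditions exactly when the zone is unbounded. For continuous strictly convex functions we also determine at which points the two outstanding conditions must be checked. One of the tools is a sequential consistency theorem in which the boundary condition can take the place of continuity.

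*Key words and phrases.* Bregman function, Bregman distance, sequential consistency, locally polyhedral set, conical point, face.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be nonempty, open and convex, and put $C:=\operatorname{cl}S$. Throughout, $g:C\to\mathbb R$ denotes a function that is differentiable on $S$, and

$$D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle,\qquad x\in C,\ y\in S.$$

Convexity is not assumed unless stated, so $D_g$ may take negative values. The following notion is due to Censor and Lent [5], who built on Bregman [2]. We use the numbering of [3], with condition (iv) split into (L) and (R).

**Definition 1.1** The function $g$ is a *Bregman function* with zone $S$ if:

(i) $g$ is continuous on $C$;

(ii) $g$ is strictly convex on $C$;

(iii) $\nabla g$ is continuous on $S$;

(L) for each $y\in S$, all the sets $\{z\in C\mid D_g(z,y)\le\alpha\}$, $\alpha\in\mathbb R$, are bounded;

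(R) for each $x\in C$, all the sets $\{z\in S\mid D_g(x,z)\le\alpha\}$, $\alpha\in\mathbb R$, are bounded;

(v) for each $x\in C$, $D_g(x,z)\to0$ as $z\to x$ in $S$;

(vi) if $y^k\in S$, $y^k\to y$, $\{x^k\}\subset C$ is bounded and $D_g(x^k,y^k)\to0$, then $x^k\to y$.

Conditions (iii) and (L) follow from (ii); see Bauschke and Borwein [1] and Kiwiel [9]. Solodov and Svaiter [13] derived (vi) from (i) and (ii). Butnariu, Byrne and Censor [3] reached this conclusion through sequential consistency, reduced the definition to (i), (ii), (R) and (v), and asked whether (v) can be removed too.

Our purpose is to find every redundancy in Definition 1.1, for each zone separately. For $x\in C$ let $K_x:=\{t(c-x)\mid t\ge0,\ c\in C\}$. The point $x$ is *conical* if $C$ coincides with $x+K_x$ near $x$. The set $C$ is *polyhedral at* $x$ if, in addition, $K_x$ is polyhedral, and *locally polyhedral* if this holds at all its points. It is *rotund* if $\operatorname{bd}S$ contains no nondegenerate segment. The whole space is both locally polyhedral and rotund.

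**Theorem 1.2** *Fix $S$. Let $X$ be one of the seven conditions and let $\mathcal A$ be a set of the other six. Every $g$ satisfying $\mathcal A$ satisfies $X$ if and only if, in some line of the table for $X$, the zone is of the stated type and $\mathcal A$ contains the stated conditions.*

| $X$ | Zone | Conditions in $\mathcal A$ |
|---|---|---|
| (i) | $S=\mathbb R^n$ | none required |
| (i) | $C$ locally polyhedral | (v) |
| (ii) | $S$ unbounded | (vi); one of (L), (R); and one of (i), (v) |
| (ii) | $S$ unbounded, $C$ rotund | (vi) and (R) |
| (ii) | $S=\mathbb R^n$ | (vi) and (L) |
| (iii) | any | one of (ii), (vi) |
| (L) | $S$ bounded | none required |
| (L) | any | (ii), or both (vi) and (R) |
| (R) | $S$ bounded | none required |
| (v) | $C$ locally polyhedral | (i) and one of (ii), (vi) |
| (v) | $S=\mathbb R^n$ | one of (ii), (iii), (vi) |
| (vi) | any | (ii) and one of (i), (v) |
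| (vi) | $C$ rotund | (ii) |

**Corollary 1.3** *A set $\mathcal A$ of the seven conditions characterizes the Bregman functions with zone $S$ if and only if it meets the following requirements.*

*(a) If $S$ is bounded, $\mathcal A$ contains (ii). If $S$ is unbounded, $\mathcal A$ contains (R) and at least one of (ii), (vi).*

*(b) If $S\ne\mathbb R^n$, $\mathcal A$ contains at least one of (i), (v). If $C$ is not locally polyhedral, it contains both.*

On the positive orthant, for instance, the conditions (R), (v) and (vi) on the distance already force $g$ to be continuous and strictly convex.

The conditions (R) and (v) are stated point by point, and they contain further redundancies of that kind. We count $C$ among its own faces.

**Theorem 1.4** *Let $T,T'\subseteq C$. The following are equivalent:*

*(a) Every $g$ that satisfies (i), (ii), condition (R) at the points of $T$, and condition (v) at the points of $T'$, is a Bregman function with zone $S$.*

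*(b) $T$ meets every unbounded face of $C$, and $T'$ contains every nonconical point of $C$.*

The closest earlier work is that of Pauwels [11]. For a continuous Legendre function with compact domain $C$, he proved that (v) holds exactly when $C$ is a polytope. Thus it is already known that (v) cannot be dropped in general. For continuous Legendre functions with closed, possibly unbounded domain he proved three further facts:

- local polyhedrality suffices for (v);
- (v) makes the set of extreme points locally finite;
- a weak form of (vi) forces strict convexity up to the boundary.

The second fact gives no information about cones, whereas Theorem 1.2 settles the question of [3] for every zone. As for (R), it was characterized at interior points, for Legendre functions, in [1, Section 3] by openness of the domain of the conjugate. Theorem 1.4 also deals with boundary points, which can behave differently.

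To our knowledge, the main new implications are the derivation of (i) from (v) alone, of (vi) from (ii) and (v) without continuity, and of convexity from (vi) and a level set condition. The completeness of the table and the criterion in Theorem 1.4 also appear to be new.

Section 2 extends the sequential consistency theorem of [3]. Sections 3 and 4 relate (i), (v) and (R) to the shape of the zone and prove Theorem 1.4. Theorem 1.2 and its corollary are proved in Section 5, and Section 6 gives an application to cones.

## 2. Sequential consistency without continuity

**2.1** Let $f:\mathbb R^n\to(-\infty,+\infty]$ be convex, with $S=\operatorname{int}(\operatorname{dom}f)\neq\emptyset$. For $y\in S$ and $\xi\in\partial f(y)$, the function

$$H_{y,\xi}:=f-f(y)-\langle\xi,\cdot-y\rangle$$

is convex, nonnegative and zero at $y$. For $x\in\operatorname{dom}f$, Kiwiel's generalized distances [9] are

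$$D_f^\flat(x,y)=\max_{\xi\in\partial f(y)}H_{y,\xi}(x),\qquad D_f^\#(x,y)=\min_{\xi\in\partial f(y)}H_{y,\xi}(x).$$

We also use the midpoint gap

$$J_f(x,y):=\tfrac12f(x)+\tfrac12f(y)-f\big(\tfrac12(x+y)\big).$$

Convexity gaps do not change when an affine function is subtracted. Computing them with $H_{y,\xi}$ gives

$$2J_f(x,y)\le D^\#_f(x,y)\le D_f^\flat(x,y). \tag{2.1}$$

Likewise, if $x,y\in\operatorname{dom}f$, $0<s<1$ and $m=(1-s)x+sy\in S$, then computing with $H_{m,\xi}$ gives

$$(1-s)D_f^\flat(x,m)\le(1-s)f(x)+sf(y)-f(m). \tag{2.2}$$

For $s=1/2$ this reads $D_f^\flat(x,m)\le2J_f(x,y)$.

The function $f$ is *sequentially consistent* if $D_f^\flat(x^k,y^k)\to0$ implies $\|x^k-y^k\|\to0$ whenever $x^k\in\operatorname{dom}f$ and $\{y^k\}\subset S$ is bounded. See [4] for the connection with uniform convexity on bounded sets.

**2.2** Call $p\in\operatorname{dom}f$ *regular* if it has at least one of the following properties:

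($\alpha$) the restriction of $f$ to $\operatorname{dom}f$ is continuous at $p$;

($\beta$) $D^\flat_f(p,z)\to0$ as $z\to p$ in $S$.

**Theorem 2.2** *Suppose that every nondegenerate segment in $\operatorname{bd}S$ contains a regular point. Then the following are equivalent:*

*(a) $f$ is strictly convex on $\operatorname{dom}f$.*

*(b) If $x^k\in\operatorname{dom}f$, $y^k\in S$, one of the two sequences is bounded, and $D^\#_f(x^k,y^k)\to0$, then $\|x^k-y^k\|\to0$.*

*(c) $f$ is sequentially consistent.*

*(d) Convergent sequences $\{x^k\},\{y^k\}\subset S$ with $D_f^\flat(x^k,y^k)\to0$ have the same limit.*

Theorem 2.3 of [3] is the implication (a)$\Rightarrow$(c) for $f$ differentiable on $S$ and continuous on a closed domain. Proposition 3.4 below shows that ($\beta$) can hold everywhere for a discontinuous function.

**Proof.** Points of $S$ have property ($\alpha$). Hence regular points are dense in every nondegenerate segment of $\operatorname{cl}S$. The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are clear.

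(a)$\Rightarrow$(b). Suppose that $\|x^k-y^k\|\ge2\delta>0$ along a subsequence. Choose a segment $[a^k,b^k]$ of length $\delta$ in the open segment $(x^k,y^k)\subset S$, lying within distance $2\delta$ of the endpoint that belongs to the bounded sequence. We may assume that $a^k\to a$ and $b^k\to b$, so that $\|a-b\|=\delta$.

For a suitable $\xi$ we have $0\le H_{y^k,\xi}\le D_f^\#(x^k,y^k)$ on $[x^k,y^k]$. Therefore

$$\sup\big\{(1-t)f(u)+tf(v)-f((1-t)u+tv)\ \big|\ u,v\in[a^k,b^k],\ t\in[0,1]\big\}\to0. \tag{2.3}$$

If three distinct points of $[a,b]$ have property ($\alpha$), passing to the limit in (2.3) contradicts (a). So the points with property ($\beta$) are dense in $[a,b]$. Choose two of them,

$$p=(1-s)a+sb,\qquad w=(1-\lambda)p+\lambda b,\qquad 0<s<1,\quad 0<\lambda<s/2.$$

Put $p^k:=(1-s)a^k+sb^k$, and let $H_k:=H_{p^k,\xi^k}$ with $\xi^k\in\partial f(p^k)$. By (2.3), $(1-s)H_k(a^k)+sH_k(b^k)\to0$, so $H_k(b^k)\to0$. By ($\beta$) at $p$, $H_k(p)\to0$. Convexity then gives $H_k(u^k)\to0$ for $u^k:=(1-\lambda)p+\lambda b^k$.

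The point

$$v^k:=2u^k-w=(1-\lambda)(1-s)a+\big((1-\lambda)s-\lambda\big)b+2\lambda b^k$$

is a convex combination of $a,b\in\operatorname{cl}S$ and $b^k\in S$ with positive weights. Hence $v^k\in S$, and $v^k\to w$. By (2.1) and ($\beta$) at $w$,

$$H_k(w)\le H_k(w)+H_k(v^k)=2J_f(w,v^k)+2H_k(u^k)\to0.$$

Consequently $2J_f(p,w)\le H_k(p)+H_k(w)\to0$, contrary to (a).

(d)$\Rightarrow$(a). Fix $z\in S$ and write $p_t:=p+t(z-p)$ for any point $p$. If $p$ is regular, then $f(p_t)\to f(p)$ as $t\searrow0$. This is clear under ($\alpha$). Under ($\beta$), the convex function $t\mapsto f(p_t)$ has a finite limit at $0+$. That limit is $f(p)$, because (2.1) gives

$$0\le f(p)+f(p_t)-2f(p_{t/2})\le D_f^\flat(p,p_t)\to0.$$

Suppose that $f$ is affine on a nondegenerate segment of $\operatorname{dom}f$. Choose on it distinct regular points $x$, $y$ and $m=(1-s)x+sy$, with $0<s<1$. Applying (2.2) to $x_t,y_t,m_t$ gives $D_f^\flat(x_t,m_t)\to0$, although $x\neq m$. This contradicts (d). ∎

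**2.3** Extending $g$ by $+\infty$ outside $C$, we obtain the following.

**Corollary 2.3** *Let $g$ satisfy (ii). If (i) holds, or (v) holds, or $C$ is rotund, then $g$ satisfies (vi). Moreover, $\bigcup_{y\in E}\{z\in C\mid D_g(z,y)\le\alpha\}$ is then bounded for every bounded $E\subseteq S$ and every $\alpha$.*

**Proof.** Condition (vi) follows from Theorem 2.2(b). Suppose that $y^k\in E$, $\|z^k\|\to\infty$ and $D_g(z^k,y^k)\le\alpha$. The point $x^k\in[y^k,z^k]$ at distance $1$ from $y^k$ satisfies $D_g(x^k,y^k)\le\alpha/\|z^k-y^k\|\to0$. This contradicts Theorem 2.2(b). ∎

## 3. Continuity and the boundary condition

**3.1** We write $q(z):=\|z\|^2$ and $u_+:=\max\{u,0\}$, and $B(x,r)$ denotes an open ball. Recall that a differentiable convex function on an open convex set is $C^1$ [12, Corollary 25.5.1]. Two observations will be used repeatedly.

(O1) If $g-q$ is convex on $C$, then (ii) and (iii) hold and $D_g(x,y)\ge\|x-y\|^2$. This inequality implies (L), (R) and (vi).

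(O2) If $g$ agrees on $C$, near $x$, with a $C^1$ function on a neighborhood of $x$, then $g$ is continuous at $x$ and (v) holds at $x$.

Our examples use, for $\varepsilon>0$, the convex $C^1$ function

$$\theta_\varepsilon(u):=\max_{0\le a\le1}\big(au-\tfrac12\varepsilon a^2\big).$$

It vanishes for $u\le0$, equals $u-\varepsilon/2$ for $u\ge\varepsilon$, and always satisfies $u-\varepsilon/2\le\theta_\varepsilon(u)\le u_+$.

Let $L_x:=K_x\cap(-K_x)$. If $y$ lies in an open segment joining $x$ to another point of $C$, then $\pm(y-x)\in K_y$. Since $c-x=(c-y)+(y-x)$, it follows that

$$K_y\supseteq K_x+\mathbb R(y-x),\qquad L_y\supseteq L_x+\mathbb R(y-x). \tag{3.1}$$

Klee [10] characterized local polyhedrality by closedness of all the cones $K_x$. We need a slightly more precise form of this fact.

**Lemma 3.1** *If $C$ is not locally polyhedral, there is $x\in\operatorname{bd}S$ such that $K_x$ is not closed, but coincides with a polyhedron near each point of $K_x\setminus L_x$. In particular, $x$ is not conical.*

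**Proof.** Among the points at which $C$ is not polyhedral choose $x$ with $\dim L_x$ maximal. Then $x\in\operatorname{bd}S$. Assume $x=0$ and write $K=K_0$, $L=L_0$.

Given $v\in K\setminus L$, take $y=\varepsilon v$ with $\varepsilon>0$ and $2y\in C$. By (3.1) and maximality, $C$ is polyhedral at $y$. Since $C\subseteq K\subseteq K_y=y+K_y$, the cone $K$ coincides with the polyhedral cone $K_y$ near $y$. By homogeneity it also does so near $v$.

Suppose that $K$ is closed. The closed pointed cone $K\cap L^\perp$ is then generated by a compact hyperplane section. This section coincides with a polyhedron near each of its points, so it has finitely many extreme points. Hence $K$ is generated by finitely many vectors, which can be scaled to lie in $C$. Their convex hull with $0$ is contained in $C$ and coincides with $K$ near $0$. Thus $C$ is polyhedral at $0$, a contradiction.

Finally, at a conical point the cone $K_x$ agrees near $0$ with the closed set $C-x$, and so it is closed. ∎

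**3.2** Conical points appear in the work of Howe [8] and Ernst [6] on continuity of convex functions. They also govern (v). The reflection used in part (a) below comes from the proof of [11, Proposition 2].

**Proposition 3.2** *(a) If $g$ is convex and continuous on $C$, then (v) holds at every conical point.*

*(b) If $x\in C$ is not conical, there is a function satisfying (i), (ii), (iii), (L), (R) and (vi) for which (v) fails at $x$ and nowhere else.*

**Proof.** (a) For $z\in S$ near a conical point $x$ we have $2z-x\in C$. By (2.2), $0\le D_g(x,z)\le2J_g(x,2z-x)\to0$.

(b) Assume $x=0$. There are $z^k\in C$ with $z^k\to0$ and $2z^k\notin C$. Otherwise, repeated doubling would show that all short vectors of $K_0$ belong to $C$.

Let $b^k$ be the point of $C$ nearest to $2z^k$, and put $\nu^k:=2z^k-b^k\ne0$. Then $b^k\to0$, and $\langle\nu^k,c-b^k\rangle\le0$ for all $c\in C$. Taking $c=z^k$ gives $\langle\nu^k,b^k\rangle\ge\|\nu^k\|^2>0$. Rescale $\nu^k$ so that $\langle\nu^k,b^k\rangle=1$.

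Pass to a subsequence with $\|b^{k+1}\|<\|b^k\|/4$. With $r_k:=\|b^k\|/2$, the balls $B(b^k,r_k)$ have disjoint closures and accumulate only at $0$. Define, on $C$,

$$u_k(z):=r_k^2-\|z-b^k\|^2+\langle\nu^k,z-b^k\rangle,\qquad g:=2q+\sum_k\theta_{r_k^2}\circ u_k.$$

On $C$ the $k$-th term of the series lies between $0$ and $r_k^2$, and it vanishes outside $B(b^k,r_k)$. So $g$ is continuous at $0$, and (O2) applies at every other point. Disjointness also gives

$$g-q=\sup_k\ \max_{0\le a\le1}\big(q+au_k-\tfrac12r_k^2a^2\big)\quad\text{on }C.$$

Each $q+au_k$ is convex, so (O1) applies.

As $z\to b^k$ in $S$, we have $\nabla g(z)\to4b^k+\nu^k$. Therefore

$$D_g(0,z)\to2\|b^k\|^2-\tfrac12r_k^2+1>1.$$

Since $b^k\to0$, condition (v) fails at $0$. ∎

**3.3** For convex $g$, the next result can be deduced from the theorem of Gale, Klee and Rockafellar [7] that convex functions on locally polyhedral sets are upper semicontinuous. Here no convexity is assumed.

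**Proposition 3.3** *If $C$ is locally polyhedral, then (v) implies (i).*

**Proof.** For $p\in\mathbb R^n$ and $w\in S$ put $T_p(w):=g(w)+\langle\nabla g(w),p-w\rangle$. Let $z_t:=p+t(z-p)$ and $c\in\mathbb R$. Whenever $t>0$ and $z_t\in S$,

$$\frac d{dt}\,\frac{g(z_t)-c}{t}=\frac{c-T_p(z_t)}{t^2}. \tag{3.2}$$

For $p\in C$ and $c=g(p)$, the numerator on the right is $D_g(p,z_t)$. If $z_t\in S$ and $|T_p(z_t)-c|\le M$ for $1\le t\le\tau$, the mean value inequality gives

$$|g(z)-c|\le|g(z_\tau)-c|/\tau+M. \tag{3.3}$$

We first show that $g|_S$ is bounded near each $x\in C$. Let

$$A(x):=\{p\in x+L_x\mid T_p\text{ is bounded on }S\text{ near }x\}.$$

Since $T_p$ depends affinely on $p$, this is an affine subspace. By (v) it contains $x$.

Suppose that $g|_S$ is unbounded near some point of $C$, and choose such a point $x$ with $\dim A(x)$ maximal. Using an affine basis of $A(x)$, choose $r>0$ and $M$ so that:

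- $C$ coincides with $x+K_x$ in $B(x,3r)$;
- each $T_p$ with $p\in A(x)$ is bounded on $S\cap B(x,3r)$;
- this bound is at most $M$ when $\|p-x\|\le r$.

By (3.1), $A(y)\supseteq A(x)\cup\{y\}$ for every $y\in C\cap B(x,3r)$. By maximality, $g|_S$ is therefore bounded near each point of the compact set

$$Q:=\{y\in C\mid\|y-x\|\le2r,\ \operatorname{dist}(y,A(x))=r\}.$$

So $|g|\le M'$ on $Q\cap S$ for some $M'$.

Let $z\in S\cap B(x,r)$, and let $p$ be its orthogonal projection onto $A(x)$. If $z=p$, then $|g(z)|=|T_p(z)|\le M$. Otherwise put $\tau:=r/\|z-p\|>1$. For $1\le t\le\tau$ we have $\|z_t-x\|<2r$ and

$$z_t-x=(1-t)(p-x)+t(z-x)\in L_x+\operatorname{int}K_x=\operatorname{int}K_x.$$

Hence $z_t\in S$, and $z_\tau\in Q$. Now (3.3) with $c=0$ gives $|g(z)|\le M'+M$. This contradicts the choice of $x$.

Next fix $x\in C$ and $\varepsilon>0$. Choose $r>0$ so that $C$ coincides with $x+K_x$ in $B(x,2r)$, and so that $|D_g(x,\cdot)|\le\varepsilon$ and $|g-g(x)|\le M''$ on $S\cap B(x,2r)$, for some $M''$. For $z\in S\cap B(x,r)$, $z\ne x$, apply (3.3) with $p=x$, $c=g(x)$ and $\tau=r/\|z-x\|$. This gives

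$$|g(z)-g(x)|\le M''\|z-x\|/r+\varepsilon.$$

Thus $g(z)\to g(x)$ as $z\to x$ in $S$, for every $x\in C$. Since $S$ is dense in $C$, condition (i) follows. ∎

**3.4** Discontinuous closed convex functions exist on every closed convex set that is not locally polyhedral [6, 7]. We need one that also satisfies (v) at every point.

**Proposition 3.4** *If $C$ is not locally polyhedral, some function satisfies all seven conditions except (i).*

**Proof.** Place the origin at the point given by Lemma 3.1, and write $K=K_0$, $L=L_0$. Let $P$ be the orthogonal projection onto $L^\perp$. The convex cone $P(K)=K\cap L^\perp$ is pointed and not closed. Also $S\cap L=\emptyset$, since a hyperplane supporting $C$ at $0$ contains $L$.

Let $\Sigma$ be the set of unit vectors in $P(K)$, let $Z:=(\operatorname{cl}\Sigma)\setminus\Sigma$, and pick $d\in Z$. By Lemma 3.1, each point of $\Sigma$ has positive distance from $Z$. The sets

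$$E_k:=\{v\in\operatorname{cl}\Sigma\mid\operatorname{dist}(v,Z)\ge1/k\},\qquad k\ge1,$$

are compact subsets of $\Sigma$. By pointedness $0\notin\operatorname{conv}E_k$, so the convex cone generated by $E_k$ is closed. It does not contain $d$, because $d\notin K$. Hence there is $a^k\in L^\perp$ with $\langle a^k,\cdot\rangle\le0$ on $E_k$ and $\langle a^k,d\rangle>0$.

Since $d\in\operatorname{cl}K$, there is $c^k\in C$ with $\|c^k\|\le1/k$ and $\langle a^k,c^k\rangle>0$. Rescale $a^k$ so that this inner product is $1$, and set

$$\sigma(z):=\Big(\|Pz\|^2+\sum_k\langle a^k,z\rangle_+^2\Big)^{1/2},\qquad z\in C.$$

The function $\sigma$ vanishes on $C\cap L$. For all $z\in C$ near a given point of $C\setminus L$, the vector $Pz/\|Pz\|$ belongs to every $E_k$ with $k\ge k_0$, where $k_0$ does not depend on $z$. Only finitely many terms then occur. Thus $\sigma$ is finite and convex, and (O2) applies on $C\setminus L$.

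For $z\in S$, the local formula gives $\nabla\sigma(z)\in L^\perp$ and, by homogeneity, $\langle\nabla\sigma(z),z\rangle=\sigma(z)$. Hence $D_\sigma(p,z)=0$ for all $p\in C\cap L$.

Therefore $g:=q+\sigma$ satisfies (v) everywhere, and (O1) applies. But $c^k\to0$, while $g(c^k)\ge1$ and $g(0)=0$. ∎

## 4. Level sets and unbounded faces

**4.1** We use standard facts from [12, Sections 8 and 18]. Faces of $C$ are closed. An unbounded face contains a ray from each of its points. If $y$ belongs to the smallest face containing a point $p$, then $p=\lambda y+(1-\lambda)y'$ for some $y'\in C$ and $0<\lambda<1$.

**Lemma 4.1** *Let $g$ be convex and continuous on $C$, and let $x\in C$. Then (R) fails at $x$ if and only if there is a unit vector $d$ such that $x+td\in C$ for all $t\ge0$ and $\sup_{t\ge0}J_g(x,x+td)<\infty$. In that case (R) fails at every point of some unbounded face.*

**Proof.** Suppose that the supremum is $\gamma<\infty$. For each $t\geq0$, continuity gives $z\in S$ within distance $1$ of $x+2td$ with $J_g(x,z)\le\gamma+1$. The midpoint $m$ of $[x,z]$ lies in $S$, and $D_g(x,m)\le2\gamma+2$ by (2.2). These midpoints form an unbounded set, so (R) fails at $x$.

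Conversely, let $z^k=x+t_kd^k\in S$, with $\|d^k\|=1$, $d^k\to d$, $t_k\to\infty$ and $D_g(x,z^k)\le\alpha$. Put $s_k:=\langle\nabla g(z^k),d^k\rangle$. Convexity on $[x,z^k]$ gives

$$-\alpha\le g(x+td^k)-g(x)-ts_k\le0,\qquad0\le t\le t_k.$$

Taking $t=1$ shows that $\{s_k\}$ is bounded. For any of its cluster points $s$ we obtain $x+td\in C$ and

$$-\alpha\le g(x+td)-g(x)-ts\le0,\qquad t\ge0. \tag{4.1}$$

So $J_g(x,x+td)$ is bounded.

For any $y\in C$, apply convexity at the point $(1-t/\tau)y+(t/\tau)(x+\tau d)$ and let $\tau\to\infty$. By (4.1) and continuity, $y+td\in C$ and $g(y+td)-ts\le g(y)$.

Let $F$ be the smallest face containing $x+d$. It contains the whole ray $x+\mathbb R_+d$. For $y\in F$ write $x+d=\lambda y+(1-\lambda)y'$ as above. Then

$$\lambda\big(g(y+td)-ts\big)\ge g\big(x+(t+1)d\big)-ts-(1-\lambda)g(y'),$$

and the right side is bounded below by (4.1). Thus $g(y+td)-ts$ is bounded, and so is $J_g(y,y+td)$. By the first paragraph, (R) fails at $y$. ∎

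**4.2** The failure of (R) can be confined to any prescribed unbounded face, whether exposed or not.

**Proposition 4.2** *For every unbounded face $F$ of $C$, some function satisfies all seven conditions except (R), and satisfies (R) at every point of $C\setminus F$.*

**Proof.** Assume that $\mathbb R_+d\subseteq F$, with $\|d\|=1$. Since $F$ is a face, $C\cap\mathbb Rd\subseteq F$. Let $P$ be the orthogonal projection onto $d^\perp$. For $k\ge1$ put $\varepsilon_k:=2^{-k}$ and

$$C_k:=\{z\in C\mid\|z\|\le k\},\qquad G_k:=\{z\in C_k\mid\operatorname{dist}(z,F)\ge1/k\}.$$

Let $W_k\subset d^\perp\times\mathbb R$ be the convex hull of $P(C_k)\times\{0\}$ and $P(G_k)\times\{-1\}$. It is compact. It contains no point $(0,u)$ with $u<0$. Indeed, such a point would give a convex combination of points of $C$ that lies in $C\cap\mathbb Rd\subseteq F$ and has positive weight on a point outside $F$.

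So $W_k+(\{0\}\times\mathbb R_+)$ is the epigraph of a closed proper convex function that vanishes at $0$. Such a function is the supremum of its affine minorants [12, Theorem 12.1]. Choose a minorant $\mu_k$ with $\mu_k(0)\ge-\varepsilon_k/2$, and set

$$\ell_k(z):=\mu_k(Pz)+\frac{\varepsilon_k}{2k}\big(\langle d,z\rangle-k\big).$$

This affine function is strictly increasing in the direction $d$, and

$$\ell_k\le0\ \text{ on }C_k,\qquad\ell_k\le-1\ \text{ on }G_k,\qquad\ell_k(0)\ge-\varepsilon_k.$$

Define

$$g(z):=\|Pz\|^2+e^{-\langle d,z\rangle}+\sum_kh_k(z),\qquad h_k:=\theta_{\varepsilon_k}\circ\ell_k.$$

The sum is finite on bounded subsets of $C$, and the first two terms together are strictly convex. By (O2) and Corollary 2.3, all conditions other than (R) hold.

If $\ell_k(x)\le0$, the properties of $\theta_\varepsilon$ give

$$2J_{h_k}(x,x+2td)\le-2\ell_k(x)+\varepsilon_k\quad\text{for all }t\ge0,$$

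$$2J_{h_k}(x,x+2td)=-\ell_k(x)+\varepsilon_k/2\quad\text{for large }t.$$

The first relation yields $J_g(0,2td)\le1+\frac32\sum_k\varepsilon_k$. By Lemma 4.1, (R) fails at $0$.

Suppose that (R) fails at some $x\in C\setminus F$, and let $d'$ be a direction given by Lemma 4.1. All summands of $g$ have nonnegative midpoint gaps. The first forces $Pd'=0$ and the second excludes $d'=-d$, so $d'=d$. But $x\in G_k$ for all large $k$. Each such $k$ eventually contributes at least $1/2$ to $J_g(x,x+2td)$. This gap is therefore unbounded, a contradiction. ∎

**4.3 Proof of Theorem 1.4.** Assume (b), and let $g$ be as in (a). Lemma 4.1 gives (R) and Proposition 3.2(a) gives (v). Condition (iii) follows from (ii), and Corollary 2.3 gives (L) and (vi). If (b) fails, Proposition 3.2(b) or Proposition 4.2 provides a counterexample to (a). ∎

## 5. Back to the seven conditions

**5.1** Convexity can be recovered from (vi), up to a sign.

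**Lemma 5.1** *If (vi) holds, then $D_g(x,y)\ne0$ for $x\ne y$, one of $g$ and $-g$ is strictly convex on $S$, and (iii) holds.*

**Proof.** The first assertion is (vi) for constant sequences.

For distinct $x,y\in S$ let $\psi(t):=\big(g(x+t(y-x))-g(x)\big)/t$, $0<t\le1$. By (3.2), $\psi'$ does not vanish. Rolle's theorem gives $2J_g(x,y)=\psi(1)-\psi(1/2)\ne0$.

The set of pairs of distinct points of $S$ is connected if $n\ge2$. If $n=1$, it has two components, which are exchanged by swapping the points. As $J_g$ is continuous and symmetric there, it has constant sign. So $g$ or $-g$ is continuous and strictly midpoint convex on $S$, and hence strictly convex there. This also gives (iii). ∎

**5.2 The implications in Theorem 1.2.** The lines for (i), (iii), (R) and (vi) are immediate, or follow from Proposition 3.3, Lemma 5.1 and Corollary 2.3.

*The lines for (v).* If $S=\mathbb R^n$, each of the listed conditions gives (iii), and hence (v). In the other line, $g$ or $-g$ is convex and continuous on $C$, so Proposition 3.2(a) applies.

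*The lines for (L).* The bounded case is trivial. Consider the property

$$D_g(x,y)>0\quad\text{for all }x\in C,\ y\in S,\ x\ne y. \tag{5.1}$$

It follows from (ii). It also follows from (vi) and (R) when $S$ is unbounded. Indeed, (R) excludes concavity on $S$, so Lemma 5.1 gives (5.1) for $x\in S$. For $x\in\operatorname{bd}S$, the continuous function $D_g(x,\cdot)$ has no zero on the connected set $S$, and by (R) it is not everywhere negative.

If (5.1) holds, $x\ne y$ are in $C$, $0<t<1$ and $w=(1-t)x+ty\in S$, then

$$(1-t)g(x)+tg(y)-g(w)=(1-t)D_g(x,w)+tD_g(y,w)>0. \tag{5.2}$$

Fix $y\in S$, and choose $r>0$ so that the closed ball of radius $r$ about $y$ lies in $S$. Let $c>0$ be the minimum of $D_g(\cdot,y)$ on its boundary sphere. By (5.2), $D_g(z,y)\ge c\|z-y\|/r$ for all $z\in C$ outside the ball. This proves (L).

*The lines for (ii).* Here $S$ is unbounded and (vi) holds. Either of (L), (R) excludes concavity on $S$, so $g$ is strictly convex on $S$ by Lemma 5.1. This settles the case $S=\mathbb R^n$. If $C$ is rotund and (R) holds, then (5.2) applies to every nondegenerate segment of $C$ and gives (ii).

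Finally, assume (i) or (v). Then

$$g(p+t(z-p))\to g(p)\quad\text{as }t\searrow0,\qquad p\in C,\ z\in S.$$

Under (i) this is clear. Under (v), formula (3.2) shows that $(g(z_t)-g(p))/t$ has derivative $o(t^{-2})$, and so is itself $o(t^{-1})$. Shrinking segments toward a point $z\in S$ now shows that $g$ is convex on $C$. Every point of $C$ is regular, and (vi) implies statement (d) of Theorem 2.2. That theorem gives (ii).

**5.3 Examples.** In each example we list the conditions that will be needed. Let $\mathbf 1_E$ be equal to $1$ on $E$ and $0$ elsewhere. Let $\chi$ be a smooth function with compact support that equals $1$ near $0$. The origin is placed as convenient.

**(E1)** The function $-q$ satisfies (i), (iii), (v), (vi), but not (ii). It satisfies (L) and (R) if $S$ is bounded, and violates (L) otherwise.

**(E2)** Let $0\in S$. The convex $C^1$ function $(q-1)_+^2$ vanishes near $0$, so it violates (ii) and (vi). It satisfies the other five conditions, since $D_g$ has quartic growth in each variable.

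**(E3)** Let $\rho:=\sqrt{1+q}$. Then

$$0\le D_\rho(x,z)=\rho(x)-\frac{1+\langle x,z\rangle}{\rho(z)}\le2\rho(x).$$

If $S$ is unbounded, $\rho$ violates (R). It satisfies the other six conditions by (O2) and Corollary 2.3.

**(E4)** Let $S$ be unbounded and $0\in S$. The function $g=-\log(1+q)$ satisfies (i), (iii) and (v). It satisfies (R), because $D_g(x,z)-\log(1+q(z))$ is bounded in $z$. It violates (L), because $D_g(\cdot,0)\le0$.

**(E5)** Let $0\in S$, $g(0)=0$ and $g(z)=q(z)\big(1+\chi(z)\sin\|z\|^{-1}\big)$ for $z\neq0$. The gradient is locally bounded, but discontinuous at $0$, and $g=q$ outside a bounded set. So (i), (L), (R), (v) hold and (iii) fails.

**(E6)** Let $0\in C$, $g(0)=0$ and $g(z)=q(z)\big(1+\chi(z)\sin\|z\|^{-3}\big)$ for $z\ne0$. Conditions (i), (L), (R) hold, and so does (iii) if $0\in\operatorname{bd}S$. Condition (v) fails, because $\langle\nabla g(z),z\rangle$ is unbounded as $z\to0$ in $S$.

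**(E7)** Let $S\ne\mathbb R^n$. The function $\mathbf 1_{\operatorname{bd}S}$ is convex on $C$. By (O1), $q+\mathbf 1_{\operatorname{bd}S}$ satisfies all conditions except (i) and (v).

**(E8)** Let $b\in\operatorname{bd}S$. Let $g=\rho$ off $b$, and put $g(b)=-\rho(b)-1$. Then $D_g(b,\cdot)\le-1$, so (ii) fails. Conditions (iii), (L), (vi) are inherited from $\rho$; in (vi), necessarily $x^k\ne b$ for large $k$.

For the last two examples, suppose that $C$ is not rotund, say $[-a,a]\subseteq\operatorname{bd}S$ with $a\ne0$.

**(E9)** The function $g=q+2\|a\|^2\mathbf 1_{\{0\}}$ violates (ii). It satisfies (iii), and also (L), (R), (vi), because $D_g\ge D_q$.

**(E10)** Put $h(z):=\|z-a\|+\|z+a\|$ and $g:=h^2+(1+q)\mathbf 1_{\operatorname{bd}S}$. The line $\mathbb Ra$ misses $S$, and $h^2$ is strictly convex on every other line. The second summand of $g$ is convex on $C$ and strictly convex on boundary segments. So (ii), (iii) and (L) hold. Condition (R) follows from

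$$D_g(x,z)\ge D_{h^2}(x,z)=(h(x)-h(z))^2+2h(z)D_h(x,z)\ge(h(x)-h(z))^2.$$

The function $h^2$ is smooth near $0$ and near $a/2$, and attains its minimum at both points. Hence $D_g(x^k,y^k)\to0$ whenever $x^k\to a/2$ and $y^k\to0$ in $S$. Thus (vi) fails.

**5.4 Completeness of the table.** Suppose that no line for $X$ applies to $S$ and $\mathcal A$. We name a function that satisfies $\mathcal A$ and violates $X$.

- $X=$ (i). Here $S\ne\mathbb R^n$. If $C$ is not locally polyhedral, use Proposition 3.4. Otherwise (v) $\notin\mathcal A$; use (E7).
- $X=$ (ii). If $S$ is bounded, or $\mathcal A$ contains neither (L) nor (R), use (E1). If (vi) $\notin\mathcal A$, use (E2). In the remaining case $S\ne\mathbb R^n$ and $\mathcal A$ contains neither (i) nor (v). If $C$ is not rotund, use (E9). If it is rotund, then (R) $\notin\mathcal A$; use (E8).
- $X=$ (iii). The set $\mathcal A$ contains neither (ii) nor (vi); use (E5).
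- $X=$ (L). Here $S$ is unbounded and (ii) $\notin\mathcal A$. If (R) $\notin\mathcal A$, use (E1). Otherwise (vi) $\notin\mathcal A$; use (E4).
- $X=$ (R). Here $S$ is unbounded; use (E3).
- $X=$ (v). If $S=\mathbb R^n$, use (E6). If $C$ is not locally polyhedral, use Lemma 3.1 and Proposition 3.2(b). In the remaining case, use (E7) if (i) $\notin\mathcal A$. If (i) $\in\mathcal A$, then $\mathcal A$ contains neither (ii) nor (vi); use (E6) with $0\in\operatorname{bd}S$.
- $X=$ (vi). If (ii) $\notin\mathcal A$, use (E2). Otherwise $\mathcal A$ contains neither (i) nor (v), and $C$ is not rotund; use (E10).

This completes the proof of Theorem 1.2. ∎

**5.5 Proof of Corollary 1.3.** Requirement (a) is necessary by the lines for (ii) and (R). Requirement (b) is necessary by the lines for (i) and (v).

Conversely, let $g$ satisfy a set $\mathcal A$ that meets both requirements. Then (R) holds, and so does at least one of (i), (v). Condition (ii) is either assumed or given by its first line in the table. If one of (i), (v) is not in $\mathcal A$, then $C$ is locally polyhedral and the table supplies it. Finally, (iii), (L) and (vi) follow from (i) and (ii). ∎

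In [3], condition (v) is written as $\langle\nabla g(z),x-z\rangle\to0$, which is equivalent to our form when (i) holds. The question raised there therefore has an affirmative answer precisely on zones with locally polyhedral closure. With that form of (v), example (E7) shows that (i) must be kept whenever $S\ne\mathbb R^n$.

## 6. An application

When $C$ is a cone, every nonempty face contains the origin. Theorem 1.4 then allows $T=\{0\}$, so that (R) becomes a single growth condition. If the cone is polyhedral, we may also take $T'=\emptyset$.

**Corollary 6.1** *Let $C$ be a polyhedral cone with nonempty interior $S$, and let $g:C\to\mathbb R$ be differentiable on $S$. Then $g$ is a Bregman function with zone $S$ if and only if it is continuous and strictly convex on $C$ and*

$$\langle\nabla g(z),z\rangle-g(z)\to+\infty\qquad\text{as }\|z\|\to\infty,\ z\in S. \tag{6.1}$$

For example, suppose that such a $g$ is continuous, strictly convex and positively homogeneous of degree $p>0$. Strict convexity along rays gives $(p-1)g>0$ on $C\setminus\{0\}$. By compactness, $(p-1)g(z)\ge c\|z\|^p$ for some $c>0$. Euler's identity shows that the left side of (6.1) equals $(p-1)g(z)$. Hence every function of this kind is a Bregman function.
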